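# Stabilized moment equations make derivative matching converge for noisy phase oscillator networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Derivative matching closes the moment equations of a nonlinear stochastic system by writing each higher order moment as a product of powers of the moments up to order $M$. The closed equations contain divisions, and agreement of derivatives at the initial time guarantees neither global existence nor accuracy. We prove both, at any fixed noise level, for first-order systems of angles with trigonometric polynomial drift of degree $d$ and independent additive noise in every angle. The closure formula is unchanged. Instead, each angle is encoded by three positive variables, and stabilizing terms that vanish along the true process are added to the drift. For all sufficiently large $M$, the closed equations then have a positive global solution. Each fixed moment has error at most $K^M(M!)^{-1/d}$, uniformly in time and in the initial distribution. In the worst case, no method using the same initial moments does better, apart from the value of $K$. A finite horizon version holds for a class of polynomial diffusions on compact sets. The way the equations are written is essential: for the overdamped pendulum, the closure converges in the variable $2+\cos\theta$, whereas in the variable $2-\cos\theta$ it blows up at every large order for a suitable initial distribution.

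## I. Introduction

Noisy phase oscillators are used to model synchronization, phase-locked loops and motion in periodic potentials. One usually wants a few moments of such a system, but their equations involve moments of higher order. A moment closure replaces these by functions of the moments up to some order $M$ [3].

Derivative matching is an explicit closure of this kind. Singh and Hespanha developed it for chemical reactions [2]. Ghusinga, Soltani, Lamperski, Dhople and Singh extended it to polynomial and trigonometric stochastic differential equations (SDEs), and proved that it reproduces two time derivatives at a deterministic initial condition [1]. They pointed out two difficulties: its denominators can vanish, and its error is not controlled. The basic question is whether the closed equations can be made to converge to the true moments as $M\to\infty$, with the noise held fixed.

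Earlier work does not answer this question. The accuracy estimate in [2] concerns derivatives at the initial time, and Grima's analysis of the normal closure is an expansion for large system size [4]. Schnoerr, Sanguinetti and Grima found numerically that standard closures can produce negative or divergent moments [5], [6]. Lamperski, Ghusinga and Singh obtain bounds on the true moments by semidefinite programming [7].

For periodic systems, linear Fourier truncation is classical [9]. The closest convergence theorem we know for nonlinear closures is due to Bal, Ma, Zhang and Zhang [8]. It gives algebraic rates on finite time intervals for smooth positive initial densities, and it allows more general coefficients than we do. It requires the closure to be consistent and locally Lipschitz, with constants independent of the order. Derivative matching falls outside that framework. Its exponents grow exponentially with $M$, and Section IV shows that its value can be wrong by a doubly exponential factor even when it is evaluated at exact moments.

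We show that derivative matching nevertheless converges once the moment equations are suitably written.

- Theorem 1 treats polynomial diffusions on compact subsets of the positive orthant, under structural conditions on the noise and on the nonlinear part of the drift.
- Theorem 2 shows that every first-order trigonometric system with independent additive noise in each angle can be written in this form. For large $M$, the closure is then positive and factorially accurate for all time.
- Theorem 3 shows that the rate is optimal in the worst case, up to a factor exponential in $M$.
- Theorem 4 shows that the condition on the drift cannot be omitted.

The proof never uses accuracy of the closure function. We arrange for the closure terms to drain the moments of order $M$. The product form switches this drain off before a moment reaches zero. Positivity then bounds the time integral of every closure term, however large its instantaneous value.

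Several ingredients come from elsewhere. Higher moments are viewed as inputs to a linear system in [7], and damping of high modes by diffusion is used in [8]. That a lognormal closure depends on how conservation laws are used was observed in [6]; we exploit this freedom. Our added terms are modeled on Baumgarte's constraint stabilization [10]. The form of the noise is familiar from polynomial diffusions on balls and simplices [11].

Section II describes the moment equations and the closure. Section III proves the general theorem. Section IV treats trigonometric systems and sharpness, and Section V concludes.

*Notation:* For $m\in\mathbb Z^n$, let $|m|=\sum_i|m_i|$. For $m,p\in\mathbb Z_{\ge0}^n$, we write $x^m=\prod_i x_i^{m_i}$ and $\binom pm=\prod_i\binom{p_i}{m_i}$, and $m\le p$ is meant componentwise. Unit vectors are denoted by $e_i$ and expectation by $\langle\cdot\rangle$. If $P$ is a polynomial, $|P|$ is the polynomial obtained by taking absolute values of its coefficients.

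## II. Moment Dynamics and Their Closure

Let $x(t)$ be an Itô process in a compact set $X\subset(0,\infty)^n$. Suppose that its drift and its instantaneous covariance are given on $X$ by polynomials $f_i$ and $a_{ij}=a_{ji}$. We call

$$
L=\sum_i f_i\,\partial_i+\frac12\sum_{i,j}a_{ij}\,\partial_i\partial_j \tag{1}
$$

a *representation* of the process. Write $Lx^m=\sum_pL_{mp}x^p$. By Itô's formula, the moments $\mu_m=\langle x^m\rangle$ satisfy

$$
\dot\mu_m=\sum_pL_{mp}\,\mu_p . \tag{2}
$$

Adding to $f_i$ a polynomial that vanishes on $X$ gives another representation. The true moments are unaffected, but the closed equations change.

Fix an order of truncation $M$. For $|p|>M$, the derivative matching closure [1], [2] is

$$
\phi_p(\nu)=\prod_{1\le|m|\le M}\nu_m^{\alpha_{pm}}, \tag{3}
$$

where the exponents solve

$$
\binom ps=\sum_{1\le|m|\le M}\alpha_{pm}\binom ms,\qquad 1\le|s|\le M. \tag{4}
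$$

Set $\nu_0=1$, and $\nu_p=\phi_p(\nu)$ for $|p|>M$. The closed system is

$$
\dot\nu_m=\sum_pL_{mp}\,\nu_p,\qquad \nu_m(0)=\mu_m(0),\qquad 1\le|m|\le M. \tag{5}
$$

We write $\langle\cdot\rangle_\nu$ for the linear functional that sends $x^p$ to $\nu_p$.

The system (4) is triangular with unit diagonal, so all exponents are integers. Taking $|s|=M$ gives $\alpha_{ps}=\binom ps$. Hence (3) is smooth on the open set

$$
\Omega=\{\nu:\ \nu_m>0\text{ for }|m|<M\},
$$

and it has the following property.

**(P)** If $\nu\in\Omega$ and all its components of order $M$ are nonnegative, then $\phi_p(\nu)\ge0$. Moreover, $\phi_p(\nu)=0$ if $\nu_m=0$ for some $m\le p$ with $|m|=M$.

## III. Convergence of the Derivative Matching Closure

We impose one condition on the noise and one on the drift.

**(N)** We have $a_{ij}=\ell_{ij}-D_{ij}x_ix_j$, where $\deg\ell_{ij}\le1$ and $D$ is a constant matrix. For some $\delta>0$,

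$$
q(m):=\tfrac12m^\top Dm\ge4\delta|m|^2\qquad\text{for all }m\in\mathbb Z^n_{\ge0}.
$$

**(D)** We have $f_i=b_i+G_i-x_iH_i$, where $\deg b_i\le1$ and the polynomials $G_i,H_i$ have nonnegative coefficients. For some $d\ge1$, the monomials of $G_i$ have degrees in $\{2,\dots,d+1\}$ and those of $H_i$ have degrees in $\{1,\dots,d\}$. In addition, one of the following holds.

- **(D1)** $d=1$ and $G=0$.
- **(D2)** There is a *gain* $c\ge1$ with the following property. Put $c_r=c^{\,d+1-r}$. For all $i$ and $1\le r\le d$, the coefficient of $x_i^r$ in $H_i$ is at least $c_r$, and the coefficients of degree $r$ in $H_i$ sum to at most $n^dc_r$.

For estimates on an infinite horizon we also use a spectral condition.

**(S)** There is $\rho_0>0$ with the following property. If $h$ is holomorphic on $\{x\in\mathbb C^n:|x_i|<\rho_0\}$, and $Lh-\lambda h$ is constant for some $\lambda$ with $\operatorname{Re}\lambda\ge0$, then $h$ is constant.

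**Theorem 1.** *Assume (N) and (D). In case (D2), assume that the gain exceeds a threshold depending only on $X,a,G,d$. Then there are constants $K$ and $M_0$ with the following properties, for every $M\ge M_0$ and every initial distribution on $X$.*

1. *The closed system (5) has a unique solution on $[0,T_M]$, where $T_M=K^{-1}M\log M$. All its components are positive, and*
$$
|\nu_m(t)-\mu_m(t)|\le K^Me^{Kt}\left(\frac{|m|!}{M!}\right)^{1/d},\qquad 1\le|m|\le M. \tag{6}
$$
2. *If (S) also holds, the solution exists and is positive for all $t\ge0$, and (6) holds without the factor $e^{Kt}$.*

*Proof.* Constants called $C$ depend only on $X,a,G,d$. In particular, they do not depend on $b$ or on the gain. Constants called $K$ may depend on the whole representation. Neither kind depends on $M$, on $t$ or on the initial distribution, and unnumbered constants may change from line to line. The gain is chosen first, and $M$ is then taken sufficiently large.

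Choose $\kappa\in(0,1)$ with $X\subset[\kappa,\kappa^{-1}]^n$. Then

$$
\mu_p\le\kappa^{-|p-m|}\mu_m\qquad\text{for all }p,m. \tag{7}
$$

Decompose

$$
Lx^m=-q(m)x^m+P_m+Q_m+R_m, \tag{8}
$$

where

$$
\begin{aligned}
P_m&=\tfrac12\sum_{i,j}\ell_{ij}\,\partial_i\partial_jx^m,\\
Q_m&=\sum_ib_i\,\partial_ix^m+\tfrac12\sum_iD_{ii}m_ix^m,\\
R_m&=\sum_im_i\big(G_ix^{m-e_i}-H_ix^m\big).
\end{aligned}
$$

The monomials of $P_m$ have degree less than $|m|$, and those of $Q_m$ have degree at most $|m|$. Those of $R_m$ have degree between $|m|+1$ and $|m|+d$. Every exponent $p$ that occurs satisfies $|p-m|\le d+2$. The coefficients of $|P_m|$ sum to at most $C|m|^2$, and those of $|Q_m|+|R_m|$ to at most $K|m|$. By (7),

$$
\langle|P_m|\rangle\le C_1|m|^2\mu_m,\qquad
\langle|Q_m|+|R_m|\rangle\le K_1|m|\mu_m. \tag{9}
$$

The matrix $a$ is positive semidefinite on $X$. Therefore, on $X$,

$$
\sum_{i,j}a_{ij}\partial_i\partial_jx^m
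=x^m\Big(\sum_{i,j}a_{ij}\frac{m_im_j}{x_ix_j}-\sum_i\frac{a_{ii}m_i}{x_i^2}\Big)\ge-C|m|x^m .
$$

It follows that

$$
\langle P_m\rangle\ge\big(q(m)-C|m|\big)\mu_m,\qquad \dot\mu_m\ge-K|m|\mu_m. \tag{10}
$$

The second inequality gives $\mu_m(s)\le e^{K|m|(t-s)}\mu_m(t)$ for $s\le t$. Thus, for all sufficiently large $|m|$ and all $\Lambda\ge\delta|m|^2$,

$$
e^{-\Lambda t}\mu_m(0)\le\mu_m(t),\qquad
\int_0^te^{-\Lambda(t-s)}\mu_m(s)\,ds\le\frac2\Lambda\,\mu_m(t). \tag{11}
$$

Let $\eta=\min(1/2,\delta/C_1)$. Let $[0,\tau)$ be the maximal interval on which the solution of (5) exists and satisfies

$$
|\nu_m-\mu_m|<\eta\mu_m\quad(|m|<M),\qquad \nu_m>0\quad(|m|=M). \tag{12}
$$

Clearly $\tau>0$. Steps 1–4 take place on this interval, where all closure values are nonnegative by (P). From (9), (10) and (12),

$$
2\delta M^2\mu_m\le\langle P_m\rangle_\nu\le2C_1M^2\mu_m,\qquad|m|=M. \tag{13}
$$

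*Step 1: positivity bounds the closure terms.* Fix $k$ with $M\le|k|\le M+d$. Put $\omega_p=(\kappa/2)^{|p-k|}$ and

$$
U=\sum_{|m|=M}\omega_m\nu_m,\qquad \Phi_r=\sum_{|p|=M+r}\omega_p\nu_p\quad(1\le r\le d).
$$

By (7), $\sum_m\omega_m\mu_m\le3^n\mu_k$. Weights whose indices are at distance at most $d+2$ differ by a factor at most $C$. Using (8) and (13), we obtain

$$
\dot U\le-4\delta M^2U+CM^2\mu_k+KM(U+\mu_k)+\sum_{|m|=M}\omega_m\langle R_m\rangle_\nu .
$$

In case (D1), the last sum is nonpositive.

In case (D2), the terms containing $G$ contribute at most $C_2M\sum_r\Phi_r$ to that sum. To estimate the terms containing $H$, take any $p$ with $|p|=M+r$ and choose $i$ with $p_i\ge M/n$. The index $m=p-re_i$ has order $M$ and satisfies $m_i\ge M/(2n)$. So the coefficient of $x^p$ in $m_iH_ix^m$ is at least $Mc_r/(2n)$. These terms therefore contribute at most $-(M/C_3)\sum_rc_r\Phi_r$.

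We require $c\ge2C_2C_3$. With $\Lambda=2\delta M^2$ and $M$ large,

$$
\dot U+\Lambda U+\frac M{2C_3}\sum_rc_r\Phi_r\le CM^2\mu_k .
$$

In case (D1), the same inequality holds without the sum. Integrate, using $U(0)\le3^n\mu_k(0)$ and (11). All terms on the left of the integrated inequality are nonnegative, and $\omega_k=1$. Hence

$$
\nu_k(t)\le C\mu_k(t),\qquad|k|=M, \tag{14}
$$

and, in case (D2),

$$
\int_0^te^{-\Lambda(t-s)}\nu_k(s)\,ds\le\frac C{Mc_r}\,\mu_k(t),\qquad|k|=M+r. \tag{15}
$$

*Step 2: the forcing of the lower moments is small.* The errors $\varepsilon_m=\nu_m-\mu_m$, $1\le|m|<M$, satisfy

$$
\dot\varepsilon=A\varepsilon+\xi,\qquad\varepsilon(0)=0,
$$

where

$$
A=(L_{mp})_{1\le|m|,|p|<M},\qquad\xi_m=\sum_{|p|\ge M}L_{mp}(\nu_p-\mu_p).
$$

Here $\xi_m=0$ unless $|m|\ge M-d$, in which case $q(m)\ge\Lambda$.

The terms of $\xi_m$ containing a true moment, or a $\nu_p$ with $|p|=M$, total at most $KM\mu_m$ in absolute value, by (9) and (14). A closure value of order $M+r$ can occur only through a term that raises the degree by at least $r+1$. This requires $r<d$, and the coefficient is then at most $CMc_{r+1}=CMc_r/c$ in absolute value. By (7), (11) and (15),

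$$
\int_0^te^{-q(m)(t-s)}|\xi_m(s)|\,ds\le\Big(\frac KM+\frac Cc\Big)\mu_m(t). \tag{16}
$$

The term $C/c$ is absent in case (D1).

*Step 3: the error decays factorially towards low orders.* Choose $\vartheta\in(0,1)$ with $C_1\vartheta\le\delta/2$, and put $B=\max(1,4K_1/\delta)$. Fix $j_0\ge d$, independent of $M$, so large that $(B/j_0)^{1/d}\le\vartheta$ and (11) holds for $|m|\ge j_0$.

Define $v$ by $v_m=0$ for $|m|<j_0$ and

$$
\dot v_m=(Av)_m+\xi_m,\qquad v_m(0)=0,\qquad j_0\le|m|<M.
$$

Define weights by $\psi_{M-1}=1$ and

$$
\frac{\psi_{j-1}}{\psi_j}=
\begin{cases}
\vartheta,&M-d<j<M,\\
(B/j)^{1/d},&j_0<j\le M-d.
\end{cases}
$$

Every such ratio lies between $(B/j)^{1/d}$ and $\vartheta$. Consequently $\psi_i\le\vartheta\psi_j$ for $i<j$, and $\psi_i\le(2j/B)\psi_j$ for $i\le j+d$.

Let

$$
Y(t)=\sup_{s\le t}\ \max_{j_0\le|m|<M}\frac{|v_m(s)|}{\psi_{|m|}\,\mu_m(s)} .
$$

For $|m|=j$ and $s\le t$, (9) gives

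$$
\begin{aligned}
|(Av)_m(s)+q(m)v_m(s)|
&\le\Big(C_1\vartheta+\frac{2K_1}B\Big)j^2\psi_jY(t)\mu_m(s)\\
&\le\delta j^2\psi_jY(t)\mu_m(s).
\end{aligned}
$$

Apply variation of constants with the damping $q(m)\ge4\delta j^2$, and use (11) and (16). This yields

$$
Y\le\frac Y2+\vartheta^{-d}\Big(\frac KM+\frac Cc\Big).
$$

The numbers $\vartheta,\eta,C$ do not depend on the gain. Taking first $c$ and then $M$ large therefore gives $Y\le\eta/2$. Multiplying the ratios that define $\psi$, we conclude that

$$
|v_m|\le\frac\eta2\,\psi_{|m|}\mu_m,\qquad
\psi_j\le\min\Big\{1,\ K^M\Big(\frac{j!}{M!}\Big)^{1/d}\Big\}. \tag{17}
$$

*Step 4: the remaining error.* The difference $w=\varepsilon-v$ satisfies $\dot w=Aw+\zeta$ and $w(0)=0$. Here $\zeta_m=(Av)_m$ for $|m|<j_0$, and $\zeta_m=0$ otherwise. Only components of $v$ of order less than $j_0+d$ enter $\zeta$. By (17),

$$
|\zeta_m|\le K^M(M!)^{-1/d}.
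$$

Consider the polynomials of degree less than $M$ without constant term, with norm $\|h\|=\sum_m|h_m|\rho^{|m|}$. The transpose $A^\top$ acts on them by applying $L$ and discarding the constant term and all terms of degree at least $M$. Write $A^\top=-\mathcal D+\mathcal B$, where $\mathcal Dx^m=q(m)x^m$.

Since $P_m$ has degree less than $|m|$, we can fix $\rho\ge1$, independent of $M$, such that

$$
\|\mathcal Bx^m\|\le\big(\tfrac14q(m)+K|m|\big)\|x^m\|. \tag{18}
$$

If (S) is assumed, we also take $\rho\ge\rho_0$. The quantity $K|m|-\frac34q(m)$ is bounded above. The column-sum bound for a matrix exponential therefore gives $\|e^{tA^\top}\|\le e^{Kt}$. Variation of constants gives

$$
|w_m(t)|\le K^M(M!)^{-1/d}\int_0^t\|e^{sA^\top}\|\,ds. \tag{19}
$$

We have $\mu_m\ge\kappa^M$ and $\log M!\ge M\log M-M$. Hence $|w_m|\le\eta\mu_m/4$ for $t\le T_M$, provided that the constant in $T_M$ is large enough.

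*Step 5: the inequalities (12) persist.* Suppose that $\tau\le T_M$. By (12) and (14), the solution stays in a compact subset of $\Omega$, so it extends beyond $\tau$. Steps 3 and 4 give $|\varepsilon_m(\tau)|\le3\eta\mu_m(\tau)/4$ for $|m|<M$. By maximality of $\tau$, some $\nu_m$ with $|m|=M$ must vanish at $\tau$, and then $\dot\nu_m(\tau)\le0$.

By (P), all the terms $\langle H_ix^m\rangle_\nu$ vanish at that time. Thus $\langle R_m\rangle_\nu\ge0$. From (9) and (12)–(14),

$$
\dot\nu_m(\tau)\ge(2\delta M^2-KM)\,\mu_m(\tau)>0 .
$$

This contradiction shows that $\tau>T_M$. Estimate (6) follows from (17) and (19) for $|m|<M$, and from (14) for $|m|=M$. Uniqueness follows from smoothness on $\Omega$. This proves the first assertion.

*Step 6: the infinite horizon.* Assume (S). It suffices to prove that

$$
\|e^{tA^\top}\|\le Ke^{-\gamma t} \tag{20}
$$

for some $\gamma>0$, uniformly for large $M$. The integral in (19) is then bounded, and Step 5 excludes every finite $\tau$.

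For $|\arg\lambda|\le2\pi/3$ and $q>0$, we have $|\lambda+q|\ge\frac{\sqrt3}2\max(|\lambda|,q)$. By (18),

$$
\|\mathcal B(\lambda+\mathcal D)^{-1}\|\le\frac1{2\sqrt3}+K|\lambda|^{-1/2}.
$$

A Neumann series now gives a number $\lambda_0\ge2$, independent of $M$, such that

$$
\|(\lambda-A^\top)^{-1}\|\le\frac3{|\lambda|}\qquad\text{for }|\lambda|\ge\lambda_0,\ |\arg\lambda|\le\frac{2\pi}3. \tag{21}
$$

We claim that there is $\gamma\in(0,1)$ such that

$$
\|(\lambda-A^\top)h\|\ge\gamma\|h\|\qquad\text{for }M\ge\gamma^{-1},\ \operatorname{Re}\lambda\ge-\gamma,\ |\lambda|\le\lambda_0. \tag{22}
$$

Otherwise there are orders tending to infinity, numbers $\lambda^{(k)}\to\lambda$ with $\operatorname{Re}\lambda\ge0$, and polynomials $h^{(k)}$ of norm one such that $\|(\lambda^{(k)}-A^\top)h^{(k)}\|\to0$. By (18), $\|\mathcal Bh\|\le\frac12\|\mathcal Dh\|+K\|h\|$. So $\|\mathcal Dh^{(k)}\|$ is bounded.

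Since $q(m)\to\infty$, a subsequence converges in norm to a power series $h$ of norm one without constant term. Each coefficient of $Lh$ involves only finitely many coefficients of $h$. Passing to the limit therefore shows that $Lh-\lambda h$ is constant. This contradicts (S) and proves (22).

The boundary of the union of the regions in (21) and (22) lies in $\operatorname{Re}\lambda\le-\gamma$, and the spectrum of $A^\top$ lies to its left. Integrating $e^{\lambda t}(\lambda-A^\top)^{-1}$ along this boundary gives (20) for $t\ge1$. Step 4 covers $t\le1$. ∎

**Remark 1.** The proof applies to any closure that is locally Lipschitz on $\Omega$ and satisfies (P), including the closure that sets higher moments to zero. The theorem does not rank these closures. It shows that derivative matching, which is exact at deterministic states, is as reliable at high order as this linear truncation. ∎

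## IV. Trigonometric Systems

### A. Networks of phase oscillators

Consider

$$
d\theta_k=F_k(\theta)\,dt+\sigma_k\,dW_k,\qquad k=1,\dots,N, \tag{23}
$$

where the $W_k$ are independent Wiener processes and every $\sigma_k>0$. Each $F_k$ is a real trigonometric polynomial of degree at most $d$, with $d\ge1$. That is, it is a combination of the functions $e^{\mathrm is\cdot\theta}$ with $|s|\le d$. For example, Kuramoto networks with arbitrary frequencies, couplings and phase lags are covered with $d=2$. No smallness or gradient structure is assumed.

Encode each angle by three phase-shifted signals,

$$
x_{kj}=\frac13+\frac16\cos\Big(\theta_k-\frac{2\pi j}3\Big),\qquad j=0,1,2. \tag{24}
$$

These $n=3N$ variables lie in $[1/6,1/2]$. A trigonometric polynomial of degree $r$ in $\theta$ is a polynomial of degree at most $r$ in $x$, and conversely.

To define a representation, introduce affine coordinates $(u_k,y_k)\in\mathbb R\times\mathbb R^2$ on $\mathbb R^{3N}$ by

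$$
x_{kj}=\frac{1+u_k}3+\frac16\Big(y_{k1}\cos\frac{2\pi j}3+y_{k2}\sin\frac{2\pi j}3\Big).
$$

The state space $X$ is the torus on which $u_k=0$ and $y_k=(\cos\theta_k,\sin\theta_k)$. Let $\Delta_k$ be the Laplacian in $y_k$, and put

$$
S_k=\sum_jx_{kj}=1+u_k,\qquad \bar S=\frac1N\sum_kS_k,
$$

$$
E_k=u_k\partial_{u_k}+y_k\cdot\nabla_{y_k}=\sum_j\big(x_{kj}-\tfrac13\big)\partial_{x_{kj}}.
$$

Choose polynomials $\hat F_k(y)$ of degree at most $d$ that equal $F_k$ on $X$. For constants $\beta$ and $c$, and with $c_r=c^{\,d+1-r}$, define

$$
L=L_0+L_1-L_2, \tag{25}
$$

where

$$
\begin{aligned}
L_0&=\sum_k\Big[\hat F_k(y)\big(y_{k1}\partial_{y_{k2}}-y_{k2}\partial_{y_{k1}}\big)+\frac{\sigma_k^2}2\big(\Delta_k-E_k^2\big)\Big],\\
L_1&=\beta\sum_{r=2}^{d+1}(\bar S^{\,r}-1)\sum_{k,j}\partial_{x_{kj}},\\
L_2&=\sum_k\sum_{r=1}^dc_r(S_k^r-1)\sum_jx_{kj}\partial_{x_{kj}}.
\end{aligned}
$$

Polar coordinates show that $\Delta_k-E_k^2=\partial_{\theta_k}^2$ on $X$. The coefficients of $L_1$ and $L_2$ vanish on $X$. So (25) represents the process (23) exactly, for all $\beta$ and $c$.

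Fix $\beta$ so large that, in the variables $x$, all monomials of degree at least two in the drift of $L_0+L_1$ have nonnegative coefficients. This is possible because $\bar S^{\,r}$ contains every monomial of degree $r$ with a positive coefficient.

**Theorem 2.** *Consider any system (23), represented by (25) with this $\beta$ and a sufficiently large gain $c$. There are constants $K$ and $M_0$ such that, for every $M\ge M_0$ and every initial distribution, the derivative matching system (5) has a unique global solution. All its components are positive, and*

$$
\sup_{t\ge0}|\nu_m(t)-\mu_m(t)|\le K^M\left(\frac{|m|!}{M!}\right)^{1/d},\qquad1\le|m|\le M.
$$

*The constants $\beta,c,K,M_0$ depend neither on $M$ nor on the initial distribution.*

*Proof.* We verify the hypotheses of Theorem 1. The quadratic part of the diffusion matrix comes from the operators $E_k^2$. If $|m_k|$ denotes the degree of a monomial in the $k$th block of variables, then

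$$
q(m)=\frac12\sum_k\sigma_k^2|m_k|^2\ge\frac{\min_k\sigma_k^2}{2N}|m|^2 .
$$

Thus (N) holds. Condition (D2) holds with $H_{kj}=\sum_rc_rS_k^r$, and with $G$ the part of degree at least two of the drift of $L_0+L_1$. Since $G$ does not depend on $c$, the gain can be taken above the threshold in Theorem 1.

It remains to verify (S). Choose $\rho_0$ so that the polydisc in (S) contains the closed polydisc of radius $2$ in the coordinates $(u,y)$. Suppose that $Lh-\lambda h$ is constant and $\operatorname{Re}\lambda\ge0$.

*On the torus.* The diffusion (23) has a continuous, strictly positive transition density on the torus. By Doeblin's theorem, its transition probabilities converge to a unique invariant distribution. Subtract a constant from $h$ so that its invariant mean is zero. Averaging the equation against the invariant distribution then shows that $Lh=\lambda h$. For each starting point in $X$,

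$$
e^{\lambda t}h(x(0))=\langle h(x(t))\rangle\longrightarrow0 .
$$

Hence $h=0$ on $X$.

*On the subspace $u=0$.* The function $h_0(y)=h(0,y)$ satisfies $\bar Lh_0=\lambda h_0$, where $\bar L$ is $L_0$ with $E_k$ replaced by $y_k\cdot\nabla_{y_k}$. Consider the product of the closed real unit discs, $\{y:\ y_k\cdot y_k\le1\text{ for all }k\}$.

At a point where a smooth real function attains its maximum over this set, $\bar L$ applied to it is nonpositive. Indeed, if $y_k$ is interior, the $k$th summand has the nonnegative diffusion matrix $\sigma_k^2(I-y_ky_k^\top)$. If $y_k$ is on its circle, that summand equals $\hat F_k\partial_{\theta_k}+\frac12\sigma_k^2\partial_{\theta_k}^2$, which acts along the circle.

Put $V=\sum_k(1-y_k\cdot y_k)$. On the product of discs,

$$
\bar LV=-2\sum_k\sigma_k^2(1-y_k\cdot y_k),\qquad
\bar L\big(h_0\overline{h_0}\big)\ge2\operatorname{Re}\lambda\;h_0\overline{h_0}\ge0 .
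$$

If $h_0$ did not vanish there, then $h_0\overline{h_0}-\epsilon V$ would have a positive maximum for small $\epsilon>0$. This maximum would lie off the torus, where $\bar L(h_0\overline{h_0}-\epsilon V)>0$, a contradiction. So $h_0$ vanishes on a real open set, and therefore identically.

*In the remaining directions.* Suppose that $h\ne0$. Let $g\neq0$ be the part of its Taylor series in $(u,y)$ of lowest degree in $u$, and call this degree $l$. We have just shown that $l\ge1$.

The operator $L_0$ preserves the degree in $u$. Also,

$$
\sum_j\partial_{x_{kj}}=3\partial_{u_k},\qquad\sum_jx_{kj}\partial_{x_{kj}}=E_k+\partial_{u_k}.
$$

Up to terms that raise the degree in $u$, the operator $L_1$ is therefore a linear vector field $L_1'$ in $u$, and $L_2$ is $\bar c\sum_ku_k\partial_{u_k}$, where $\bar c=\sum_rrc_r\ge c$. Thus

$$
(L_0+L_1')g=(\lambda+l\bar c)\,g .
$$

Write $g_m$ for the Taylor coefficients of $g$ in $(u,y)$, and use the norm $\sum_m|g_m|2^{|m|}$. The terms $E_k^2$ in $L_0$ multiply a monomial by $-q(m)$. Relative to the norm of that monomial, the Laplacians contribute at most $q(m)/4$. The other terms contribute at most $K_*|m|$, where $K_*$ does not depend on $c$. Comparing coefficients and summing absolute values gives

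$$
\sum_m\Big(\operatorname{Re}\lambda+l\bar c+\tfrac34q(m)-K_*|m|\Big)|g_m|2^{|m|}\le0 .
$$

All sums converge by the choice of $\rho_0$. If $c>K_*^2/(12\delta)$, every bracket is positive, contradicting $g\neq0$. Hence (S) holds. ∎

**Remark 2.** Correlated additive noise is covered when its covariance is a positive definite rational matrix. Such a matrix can be written as $T\Sigma T^\top$, with $T$ an invertible integer matrix and $\Sigma$ diagonal. The substitution $\theta=T\theta'$ gives a system of the form (23), possibly with larger $d$. ∎

**Remark 3.** Consider a Wright–Fisher diffusion $p(t)$ on the simplex in $\mathbb R^n$, with covariance $p_i(\delta_{ij}-p_j)$ and polynomial drift of degree at most $d+1$. The variables $x_i=(p_i+1/n)/2$ are positive, sum to one, and satisfy (N) with $D_{ij}=1$. Adding $L_1-L_2$, with all variables in one block, gives (D2). The first assertion of Theorem 1 therefore applies to this representation, whatever the strength of the drift. ∎

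### B. Overdamped pendulum

Let $J,\sigma>0$ and consider

$$
\mathrm d\theta=-J\sin(d\,\theta)\,\mathrm dt+\sigma\,\mathrm dW . \tag{26}
$$

For $d=1$ this is the overdamped pendulum. We first show that the factorial rate in Theorem 2 cannot be improved.

**Theorem 3.** *For the system (26), there is a constant $K$ with the following property. Let $M\ge1$, and take any rule that predicts $\langle\cos(d\,\theta(t))\rangle$ from $t$ and the initial trigonometric moments of degree at most $M$. For some initial distribution and some time, its error is at least $K^{-M}(M!)^{-1/d}$.*

*Proof.* As a function of a deterministic starting angle $\theta$, this expectation is smooth, even and $2\pi/d$-periodic. Write it as $\sum_{j\ge0}h_j(t)\cos(jd\theta)$, and put $\hat h_j=\int_0^\infty e^{-t}h_j(t)\,\mathrm dt$. The backward equation gives, for $j\ge1$,

$$
\Big(1+\frac{\sigma^2d^2j^2}2\Big)\hat h_j-\delta_{j1}
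=\frac{Jd}2\Big((j+1)\hat h_{j+1}-(j-1)\hat h_{j-1}\Big).
$$

Let $B_j=\max(|\hat h_j|,|\hat h_{j+1}|)$. The equation for $j=1$ shows that $B_1>0$. The other equations give $B_{j-1}\le KjB_j$. Hence $B_j\ge B_1K^{-j}/j!$.

Take $j=\lfloor M/d\rfloor+1$. For some $l\in\{j,j+1\}$ and some $t$, we have $|h_l(t)|\ge B_j$. The two densities $(1\pm\cos(ld\theta))/(2\pi)$ have the same trigonometric moments up to degree $M$, but the resulting expectations at time $t$ differ by $|h_l(t)|$. The rule errs by at least $B_j/2$ on one of them. Finally, $j!\le(M+1)(M!)^{1/d}$. ∎

Now take $d=1$. Each of the variables $x=2\pm\cos\theta$ is a scalar diffusion on $[1,3]$, represented by

$$
L^\pm=\Big[\pm J\big(1-(x-2)^2\big)-\frac{\sigma^2}2(x-2)\Big]\partial_x+\frac{\sigma^2}2\big(1-(x-2)^2\big)\partial_x^2 .
$$

The moments up to order $M$ of either variable determine those of the other. Both representations satisfy (N). Both also satisfy (S) with $\rho_0=4$: the argument on the torus shows that $h$ is constant on $[1,3]$, and hence constant. Only $L^+$ satisfies (D).

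**Theorem 4.** *There is a constant $K$ such that the following statements hold for all sufficiently large $M$.*

1. *For $L^+$ and every initial distribution, (5) has a positive global solution, and $\sup_{t\ge0}|\nu_1-\mu_1|\le K^M/M!$.*
2. *For $L^-$ there is an initial distribution on $\{1,3\}$, depending on $M$, for which the solution of (5) blows up by time $\exp(-2^M/(KM))$.*

*Proof.* The first assertion is Theorem 1 in case (D1).

For the second, note that in one dimension (4) is solved by $\alpha_{M+1,m}=(-1)^{M-m}\binom{M+1}m$. This is because a difference of order $M+1$ annihilates polynomials of degree at most $M$.

Give the points $1$ and $3$ probabilities in the ratio $1:3^{-s}$, where $s\in\mathbb R$. With $\chi(z)=\log(1+3^z)$,

$$
Z(s):=\log\frac{\phi_{M+1}(\mu(0))}{\mu_{M+1}(0)}
=\sum_{m=0}^{M+1}(-1)^{M-m}\binom{M+1}m\chi(m-s).
$$

Since $|\chi(z)-\max(z,0)\log3|\le3^{-|z|}$, we have

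$$
|Z(s)|\le2^{M+1}\,3^{-\operatorname{dist}(s,[0,M+1])}\qquad\text{for }s\notin[0,M+1].
$$

The function $\chi''$ is a multiple of a logistic density, with Fourier transform $\pi\omega/\sinh(\pi\omega/\log3)$. Therefore, for $\omega>0$,

$$
\Big|\int Z(s)e^{\mathrm i\omega s}\,ds\Big|=\frac{\pi\,|e^{\mathrm i\omega}-1|^{M+1}}{\omega\sinh(\pi\omega/\log3)} .
$$

Letting $\omega\to0$ gives $\int Z=0$, and taking $\omega=\pi$ gives $\int|Z|\ge2^M/K$. So the positive part of $Z$ has integral at least $2^M/K$, after enlarging $K$. The contribution from outside $[-M,2M+1]$ tends to zero. We can thus choose $s$ such that

$$
\Gamma:=e^{Z(s)}\ge\exp\big(2^M/(KM)\big). \tag{27}
$$

Put $z=\nu_M/\mu_M(0)$. Consider an initial time interval on which all moments of order less than $M$ stay within relative distance $4^{-M}$ of their initial values. The absolute values of the closure exponents sum to at most $2^{M+1}$. On this interval, while $z\ge1$,

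$$
\dot z\ge e^{-1}JM\,\Gamma z^{M+1}-KM^2(1+z)\ge\Gamma z^{M+1}.
$$

Since $z(0)=1$, the function $z$ increases. The interval has length at most $1/\Gamma$, and $\int z\,dt\le1/\Gamma$ on it.

The equations for the lower moments do not contain the closure. Their relative changes on this interval are therefore at most $KM^2/\Gamma<4^{-M}/2$. So the restriction on the lower moments persists as long as the solution exists, and $z$ blows up by time $1/\Gamma$. ∎

**Remark 4.** The distribution of $x(0)$ used in (27) is also admissible for $L^+$. The closure function then starts out too large by a factor of at least $\exp(2^M/(KM))$. Even so, the computed mean is accurate to $K^M/M!$ for all time. ∎

## V. Conclusion

For first-order trigonometric systems with independent additive noise in every angle, the two difficulties raised in [1] can be removed without changing the closure formula. In the representation (25), and at all sufficiently large orders, no denominator vanishes and the error is factorially small uniformly in time. The rate is optimal in the worst case, up to a factor exponential in the order.

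The results have two limitations. First, $K$ and $M_0$ depend on the system, and we prove no uniformity in the number of oscillators or as the noise tends to zero. On the infinite horizon, these constants come from a compactness argument. Second, the proof needs a compact state space and damping that is quadratic in the order of the moment. It therefore does not cover the Van der Pol oscillator or the pendulum with inertia simulated in [1]. We do not know whether those systems have convergent representations.
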